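# A Short Proof of PAC Guarantees for Latent Markov Decision Processes via Independent Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Delgrange, Nowé, and Pérez which certifies, from sampled transitions, that a discrete latent model reproduces the values of a policy in an unknown environment. We give a short proof based on one observation: their empirical transition loss estimates the probability that the latent model guesses the next latent state incorrectly. Inserting this guess into Bellman's equation handles discounted return, reachability, and constrained reachability with the same three inequalities. No transport duality is needed, and the only external result is Hoeffding's inequality. The same argument recovers their average bisimulation bounds. It also shows that one constant in the published statement lacks a factor of two when latent rewards take both signs. We give a counterexample and prove the theorem with the optimal factor.

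## 1 Introduction

A policy obtained by deep *reinforcement learning* (RL) can be model checked once its environment, an unknown *Markov decision process* (MDP), is replaced by a small *latent model*. The outcome is only useful if the two models assign similar values to the policy. The main theorem of Delgrange, Nowé, and Pérez (2022, Thm. 3.5; henceforth DNP) gives a *probably approximately correct* (PAC) certificate of this similarity for (i) discounted return, (ii) reachability, and (iii) constrained reachability.

Their proof passes through a Wasserstein loss that does not appear in the conclusion. It imports a regularity lemma and the return bound from Gelada et al. (2019), and derives the reachability bound separately by Kantorovich–Rubinstein duality. Since the Wasserstein loss cannot be estimated directly, a second duality argument replaces it by a larger one. A total variation computation then identifies the larger loss with the mean of the estimator, and Hoeffding's inequality concludes.

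We start from the estimator instead. Let the latent model *guess* the next latent state by sampling from its own transition function. The estimator's mean is the probability of a wrong guess. A right guess adds no error to Bellman's equation, and a wrong one adds at most the span of the latent value function. This removes the Wasserstein loss, both duality arguments, the total variation computation, and the separate derivation for reachability. The complete proof occupies Appendices A.1–A.3 and uses no lemma from either paper.

The published statement needs one correction. Its return inequality can fail when the latent rewards take both signs, because the span of a function can be twice its supremum norm. We prove the reachability inequality as printed, and the return inequality as printed whenever the printed constant bounds that span. In general we insert the missing factor of two, which cannot be lowered. We also make explicit two hypotheses that DNP use in their proof: samples are independent, and reward errors are at most one. Appendix B shows that neither can be dropped.

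**Other related work.** Bounding a value gap in terms of itself is the usual route to the simulation lemma of Kearns and Singh (2002); see Lobel and Parr (2024). We take from Gelada et al. (2019, Lem. 3) and DNP the idea of closing this recursion by stationarity. Delgrange, Nowé, and Pérez (2023) and Delgrange et al. (2024) build on the bounds of DNP, and the latter already use a one-sided Hoeffding bound, as we do. Castro et al. (2021) replace optimal couplings by independent ones to obtain a state distance that can be sampled. We apply that device between an environment and its model. Finally, our span estimate is a standard contraction argument (cf. Puterman 1994), and Kemertas and Aumentado-Armstrong (2021) bound the diameter of bisimulation metrics in a similar way. Our contribution is the shorter route through these ideas, together with the correction.

## 2 Background

The *span* of a bounded real function $f$ is $\operatorname{sp}(f)=\sup f-\inf f$. All functions and kernels are assumed measurable.

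**Discrepancy measures.** For a pseudometric $d$, the *Wasserstein distance* $W_d(\mu,\nu)$ is the infimum of $\mathbb E\,d(x,y)$ over all *couplings*, i.e., random pairs with $x\sim\mu$ and $y\sim\nu$. For the discrete metric we write $W_{\neq}(\mu,\nu)=\inf\mathbb P(x\ne y)$.

**Markov decision processes.** An MDP $\mathcal M$ has states $\mathcal S$, actions $\mathcal A$, a transition kernel $\mathbf P$, a bounded reward function $\mathcal R$, and a labeling $\ell\colon\mathcal S\to2^{\mathbf{AP}}$. Averaging $\mathbf P$ and $\mathcal R$ over the actions of a memoryless policy $\pi$ gives $\mathbf P_\pi$ and $\mathcal R_\pi$. A distribution $\xi$ is *stationary* if $s\sim\xi$ and $s'\sim\mathbf P_\pi(\cdot\mid s)$ imply $s'\sim\xi$.

**Events and functions.** Fix $\pi$ and a discount factor $\gamma\in[0,1)$. The value and action-value functions of the discounted return are bounded and satisfy

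$$V(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}\,Q(s,a),\qquad Q(s,a)=\mathcal R(s,a)+\gamma\,\mathbb E_{s'\sim\mathbf P(\cdot\mid s,a)}\,V(s').\tag{1}$$

A state *satisfies* $\mathsf T\subseteq\mathbf{AP}$ if its label meets $\mathsf T$. The event $\varphi=\mathsf C\,\mathcal U\,\mathsf T$ asks to reach $\mathsf T$ through states satisfying $\mathsf C$. Reachability $\lozenge\mathsf T$ is the case where every state meets the constraint. The discounted values of $\varphi$ lie in $[0,1]$ and satisfy $V^\varphi(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}\,Q^\varphi(s,a)$, with

$$Q^\varphi(s,a)=\begin{cases}1&\text{if $s$ satisfies $\mathsf T$,}\\ 0&\text{if $s$ satisfies neither $\mathsf T$ nor $\mathsf C$,}\\ \gamma\,\mathbb E_{s'\sim\mathbf P(\cdot\mid s,a)}\,V^\varphi(s')&\text{otherwise.}\end{cases}\tag{2}$$

**Concentration.** Let $\hat m$ be the average of $T$ independent $[0,1]$-valued random variables with common mean $m$. Hoeffding's inequality (1963, Thm. 1) states that $\mathbb P(m>\hat m+\eta)\le e^{-2T\eta^2}$ for every $\eta>0$.

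## 3 Latent Space Models

Let $\overline{\mathcal M}$ be a discrete (finite or countable) MDP, whose components and values carry a bar. It is linked to $\mathcal M$ by embeddings $\phi\colon\mathcal S\to\overline{\mathcal S}$ and $\psi\colon\mathcal S\times\overline{\mathcal A}\to\mathcal A$. Fix a memoryless policy $\bar\pi$ of $\overline{\mathcal M}$. In a state $s$ of $\mathcal M$, it draws $a\sim\bar\pi(\cdot\mid\phi(s))$ and plays $\psi(s,a)$. From now on, $a$ denotes a latent action, $\psi$ is left implicit, and all values are those of $\bar\pi$.

**Assumption 3.1.** *Under $\bar\pi$, the MDP $\mathcal M$ has a stationary distribution $\xi$.*

**Assumption 3.2.** *For all $s,a$, we have $|\mathcal R(s,a)-\overline{\mathcal R}(\phi(s),a)|\le1$.*

**Assumption 3.3.** *For all $s$, the states $s$ and $\phi(s)$ have the same label.*

The first assumption is weaker than the ergodicity required by DNP. The second holds when both reward functions are scaled to $[-\frac12,\frac12]$.

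**Notations.** Let $\sigma=\operatorname{sp}(\overline V)$ and $R^\star=\sup|\overline{\mathcal R}_{\bar\pi}|$. The latent MDP is *$\langle K_{\mathcal R},K_{\mathbf P}\rangle$-Lipschitz* if, for all latent states $x,y$,

$$|\overline{\mathcal R}_{\bar\pi}(x)-\overline{\mathcal R}_{\bar\pi}(y)|\le K_{\mathcal R},\qquad W_{\neq}\big(\overline{\mathbf P}_{\bar\pi}(\cdot\mid x),\overline{\mathbf P}_{\bar\pi}(\cdot\mid y)\big)\le K_{\mathbf P}.$$

Fix such constants with $\gamma K_{\mathbf P}<1$. The choice $K_{\mathbf P}=1$ is always available.

A *stationary transition* $\langle s,a,s'\rangle$ is drawn by taking $s\sim\xi$, then $a\sim\bar\pi(\cdot\mid\phi(s))$, then $s'\sim\mathbf P(\cdot\mid s,a)$. Taking expectations over it, the *value gaps* to be certified are

$$G=\mathbb E\,\big|Q(s,a)-\overline Q(\phi(s),a)\big|,\qquad G^\varphi=\mathbb E\,\big|Q^\varphi(s,a)-\overline Q{}^\varphi(\phi(s),a)\big|.$$

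**Local losses and guesses.** The *reward loss* is $L_{\mathcal R}=\mathbb E\,|\mathcal R(s,a)-\overline{\mathcal R}(\phi(s),a)|$. A *guess* is a random latent state $z$, drawn jointly with a stationary transition, whose law given $s,a$ is $\overline{\mathbf P}(\cdot\mid\phi(s),a)$. Its *miss probability* is $p=\mathbb P(z\ne\phi(s'))$.

The *blind guess* is the one that is independent of $s'$ given $s,a$. Conditioning on $s,a,s'$ shows that it misses with probability

$$p=\mathbb E\big[1-\overline{\mathbf P}(\phi(s')\mid\phi(s),a)\big].\tag{3}$$

Appendix A contains the proofs for this section.

### 3.1 Value Difference and Bisimulation Bounds

**Value difference bounds.** A single guess controls all objectives.

**Lemma 3.4.** *For every guess with miss probability $p$ and every event $\varphi$ of the form $\mathsf C\,\mathcal U\,\mathsf T$ or $\lozenge\mathsf T$,*

$$G\le\frac{L_{\mathcal R}+\gamma\sigma p}{1-\gamma},\qquad G^\varphi\le\frac{\gamma p}{1-\gamma}.$$

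The cost $\sigma$ of a miss depends only on the latent model and policy.

**Lemma 3.5.** *The span of the latent value function satisfies*

$$\sigma\le\min\left(\frac{\operatorname{sp}(\overline{\mathcal R}_{\bar\pi})}{1-\gamma},\ \frac{K_{\mathcal R}}{1-\gamma K_{\mathbf P}}\right).$$

**Bisimulation bounds.** This paragraph is not needed for the main theorem. Regard the two models under $\bar\pi$ as one Markov chain on $\mathcal S\uplus\overline{\mathcal S}$. Following DNP, let $d^{\mathcal R}$ and $d^\ell$ be bounded measurable pseudometrics on this union satisfying

$$\begin{aligned}
d^{\mathcal R}(x,y)&=(1-\gamma)\,|\mathcal R_{\bar\pi}(x)-\mathcal R_{\bar\pi}(y)|+\gamma\,W_{d^{\mathcal R}}\big(\mathbf P_{\bar\pi}(\cdot\mid x),\mathbf P_{\bar\pi}(\cdot\mid y)\big),\\
d^\ell(x,y)&=\max\Big\{\mathbf 1[\ell(x)\ne\ell(y)],\ \gamma\,W_{d^\ell}\big(\mathbf P_{\bar\pi}(\cdot\mid x),\mathbf P_{\bar\pi}(\cdot\mid y)\big)\Big\}.
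\end{aligned}$$

The *transition loss* $L_{\mathbf P}$ of DNP is the expected total variation distance between $\overline{\mathbf P}(\cdot\mid\phi(s),a)$ and the law of $\phi(s')$ given $s,a$.

**Lemma 3.6.** *For every guess with miss probability $p$,*

$$\mathbb E\,d^{\mathcal R}(s,\phi(s))\le L_{\mathcal R}+\frac{\gamma K_{\mathcal R}\,p}{1-\gamma K_{\mathbf P}},\qquad \mathbb E\,d^\ell(s,\phi(s))\le\frac{\gamma p}{1-\gamma}.$$

*Moreover, some guess has $p=L_{\mathbf P}$.*

That guess gives exactly the bisimulation bounds in Eq. 1 of DNP.

### 3.2 Certifying the Abstraction from Samples

Let $\langle s_t,a_t,s'_t\rangle$, for $0\le t<T$, be independent stationary transitions with rewards $r_t=\mathcal R(s_t,a_t)$. The estimators of DNP are

$$\hat L_{\mathcal R}=\frac1T\sum_{t=0}^{T-1}\big|r_t-\overline{\mathcal R}(\phi(s_t),a_t)\big|,\qquad \hat L_{\mathbf P}=\frac1T\sum_{t=0}^{T-1}\big[1-\overline{\mathbf P}(\phi(s'_t)\mid\phi(s_t),a_t)\big].$$

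**Theorem 3.7.** *Let $\varepsilon,\delta\in(0,1)$, $K\ge0$, and*

$$T\ge\frac{(1+\gamma K)^2\log(2/\delta)}{2\varepsilon^2(1-\gamma)^2}.$$

*With probability at least $1-\delta$, all events $\varphi$ of the form $\mathsf C\,\mathcal U\,\mathsf T$ or $\lozenge\mathsf T$ satisfy*

$$G^\varphi\le\frac{\gamma\hat L_{\mathbf P}}{1-\gamma}+\frac{\gamma\varepsilon}{1+\gamma K},\tag{4}$$

*and simultaneously, provided that $K\ge\sigma$,*

$$G\le\frac{\hat L_{\mathcal R}+\gamma K\hat L_{\mathbf P}}{1-\gamma}+\varepsilon.\tag{5}$$

Theorem 3.5 of DNP asserts (4) for one event, together with (5). It uses the larger sample size given by $\log(4/\delta)$ and takes $K$ to be

$$K_{\overline V}=\min\left(\frac{R^\star}{1-\gamma},\ \frac{K_{\mathcal R}}{1-\gamma K_{\mathbf P}}\right).$$

**Corollary 3.7.1.** *In Theorem 3.5 of DNP, under the hypotheses of this section:*

1. *The (constrained) reachability inequality holds as printed.*
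2. *The whole statement holds as printed if $K_{\overline V}\ge\sigma$. This is the case if the second term attains the minimum, or if $\overline{\mathcal R}_{\bar\pi}$ does not change sign.*
3. *The whole statement always holds once $R^\star$ is replaced by $2R^\star$ in $K_{\overline V}$. With any factor smaller than $2$, it is false in general.*

## 4 Conclusion

Reading the empirical transition loss as the miss rate of a blind guess reduces the PAC theorem to one Bellman step, a span estimate, and Hoeffding's inequality. The same step gives the bisimulation bounds, and it identifies the span of the latent value function as the right constant. Independence of the samples is used only in Hoeffding's inequality, so Lemma 3.4 can also be paired with concentration bounds for Markov chains when a mixing time is known.

## References

Castro, P. S.; Kastner, T.; Panangaden, P.; and Rowland, M. 2021. MICo: Improved Representations via Sampling-Based State Similarity for Markov Decision Processes. In *NeurIPS*. arXiv:2106.08229.

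Delgrange, F.; Avni, G.; Lukina, A.; Schilling, C.; Nowé, A.; and Pérez, G. A. 2024. Synthesis of Hierarchical Controllers Based on Deep Reinforcement Learning Policies. arXiv:2402.13785.

Delgrange, F.; Nowé, A.; and Pérez, G. A. 2022. Distillation of RL Policies with Formal Guarantees via Variational Abstraction of Markov Decision Processes. In *AAAI*. Technical report: arXiv:2112.09655.

Delgrange, F.; Nowé, A.; and Pérez, G. A. 2023. Wasserstein Auto-encoded MDPs: Formal Verification of Efficiently Distilled RL Policies with Many-sided Guarantees. In *ICLR*. arXiv:2303.12558.

Gelada, C.; Kumar, S.; Buckman, J.; Nachum, O.; and Bellemare, M. G. 2019. DeepMDP: Learning Continuous Latent Space Models for Representation Learning. In *ICML*. arXiv:1906.02736.

Hoeffding, W. 1963. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, 58(301): 13–30.

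Kearns, M.; and Singh, S. 2002. Near-Optimal Reinforcement Learning in Polynomial Time. *Machine Learning*, 49: 209–232.

Kemertas, M.; and Aumentado-Armstrong, T. 2021. Towards Robust Bisimulation Metric Learning. In *NeurIPS*. arXiv:2110.14096.

Levin, D. A.; and Peres, Y. 2017. *Markov Chains and Mixing Times*. American Mathematical Society, second edition.

Lobel, S.; and Parr, R. 2024. An Optimal Tightness Bound for the Simulation Lemma. arXiv:2406.16249.

Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

## A Latent Space Models

### A.1 Proof of Lemma 3.4

Given $s,a$, the state $s'$ follows the transition function of $\mathcal M$, and $z$ follows that of $\overline{\mathcal M}$. Subtracting the two instances of (1) gives

$$Q(s,a)-\overline Q(\phi(s),a)=\mathcal R(s,a)-\overline{\mathcal R}(\phi(s),a)+\gamma\,\mathbb E\big[V(s')-\overline V(z)\,\big|\,s,a\big].$$

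Therefore,

$$\begin{aligned}
G&\le L_{\mathcal R}+\gamma\,\mathbb E\,\big|V(s')-\overline V(z)\big|&&\text{(triangle inequality)}\\
&\le L_{\mathcal R}+\gamma\,\mathbb E\,\big|V(s')-\overline V(\phi(s'))\big|+\gamma\sigma p&&\text{(a miss costs at most $\sigma$)}\\
&\le L_{\mathcal R}+\gamma G+\gamma\sigma p.&&\text{(stationarity)}
\end{aligned}$$

The last line holds because $s'\sim\xi$ and $V(s')-\overline V(\phi(s'))$ is the average of $Q(s',a')-\overline Q(\phi(s'),a')$ over $a'\sim\bar\pi(\cdot\mid\phi(s'))$. Since $G$ is finite, rearranging proves the first bound.

For an event $\varphi$, Assumption 3.3 places $s$ and $\phi(s)$ in the same case of (2). Hence $Q^\varphi(s,a)-\overline Q{}^\varphi(\phi(s),a)$ equals either $0$ or $\gamma\,\mathbb E[V^\varphi(s')-\overline V{}^\varphi(z)\mid s,a]$. As $\operatorname{sp}(\overline V{}^\varphi)\le1$, the same three lines apply with $0$ in place of $L_{\mathcal R}$ and $1$ in place of $\sigma$. ∎

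### A.2 Proof of Lemma 3.5

Let $x,y$ be latent states, and let $\langle x',y'\rangle$ be any coupling of $\overline{\mathbf P}_{\bar\pi}(\cdot\mid x)$ and $\overline{\mathbf P}_{\bar\pi}(\cdot\mid y)$. By (1),

$$\overline V(x)-\overline V(y)\le K_{\mathcal R}+\gamma\,\mathbb E\big[\overline V(x')-\overline V(y')\big]\le K_{\mathcal R}+\gamma\sigma\,\mathbb P(x'\ne y').$$

Taking the infimum over couplings and then the supremum over $x,y$ gives $\sigma\le K_{\mathcal R}+\gamma K_{\mathbf P}\sigma$. Since $\sigma$ is finite, the second bound follows. The first is a special case, because $\overline{\mathcal M}$ is always $\langle\operatorname{sp}(\overline{\mathcal R}_{\bar\pi}),1\rangle$-Lipschitz. ∎

### A.3 Proof of Theorem 3.7

Let $p$ be the miss probability of the blind guess, and set $\eta=\varepsilon(1-\gamma)/(1+\gamma K)$, so that $e^{-2T\eta^2}\le\delta/2$. By Assumption 3.2 and (3), each of $\hat L_{\mathcal R}$ and $\hat L_{\mathbf P}$ is an average of independent $[0,1]$-valued variables, with means $L_{\mathcal R}$ and $p$ respectively. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

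$$L_{\mathcal R}\le\hat L_{\mathcal R}+\eta\qquad\text{and}\qquad p\le\hat L_{\mathbf P}+\eta.$$

Substitute these into Lemma 3.4, using $\sigma\le K$ for the return. The terms containing $\eta$ are

$$\frac{\gamma\eta}{1-\gamma}=\frac{\gamma\varepsilon}{1+\gamma K}\qquad\text{and}\qquad\frac{(1+\gamma K)\,\eta}{1-\gamma}=\varepsilon,$$

which gives (4) and (5). ∎

*Remark.* DNP also allow the reward $r_t$ to depend on $s'_t$, with conditional mean $\mathcal R(s_t,a_t)$. If the observed reward errors are at most one, the proof is unchanged, since Jensen's inequality gives $L_{\mathcal R}\le\mathbb E\,\hat L_{\mathcal R}$.

### A.4 Proof of Corollary 3.7.1

Item 1 is (4) with $K=K_{\overline V}$. We always have $\operatorname{sp}(\overline{\mathcal R}_{\bar\pi})\le2R^\star$, and $\operatorname{sp}(\overline{\mathcal R}_{\bar\pi})\le R^\star$ if $\overline{\mathcal R}_{\bar\pi}$ does not change sign. Lemma 3.5 thus gives $K\ge\sigma$ in the cases of items 2 and 3, and Theorem 3.7 applies. Appendix B.1 rules out smaller factors. ∎

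### A.5 Proof of Lemma 3.6

Let $d$ be either pseudometric, and let $\kappa<\infty$ be the $d$-diameter of $\overline{\mathcal S}$. Between distributions on $\overline{\mathcal S}$ we have $W_d\le\kappa W_{\neq}$, so the defining equations give the following.

- For $d=d^{\mathcal R}$, we have $\kappa\le(1-\gamma)K_{\mathcal R}+\gamma K_{\mathbf P}\kappa$, hence $\kappa\le(1-\gamma)K_{\mathcal R}/(1-\gamma K_{\mathbf P})$. Set $L=(1-\gamma)L_{\mathcal R}$.
- For $d=d^\ell$, we have $\kappa\le\max(1,\gamma\kappa)$, hence $\kappa\le1$. Set $L=0$.

Given $s$, the pair $\langle s',z\rangle$ couples $\mathbf P_{\bar\pi}(\cdot\mid s)$ and $\overline{\mathbf P}_{\bar\pi}(\cdot\mid\phi(s))$. Thus $D=\mathbb E\,d(s,\phi(s))$ satisfies

$$\begin{aligned}
D&\le L+\gamma\,\mathbb E\,d(s',z)&&\text{(definition of $d$, Jensen, Assumption 3.3)}\\
&\le L+\gamma\,\mathbb E\,d(s',\phi(s'))+\gamma\kappa p&&\text{(a miss costs at most $\kappa$)}\\
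&=L+\gamma D+\gamma\kappa p.&&\text{(stationarity)}
\end{aligned}$$

Rearranging gives both bounds.

The last claim is the classical maximal coupling (Levin and Peres 2017, Ch. 4). Given $s,a$, let $\mu$ be the law of $\phi(s')$, let $\nu=\overline{\mathbf P}(\cdot\mid\phi(s),a)$, and let $m=\sum_x(\nu(x)-\mu(x))^+$ be their total variation distance. On seeing $x=\phi(s')$, set $z=x$ with probability $\min(1,\nu(x)/\mu(x))$. Otherwise, draw $z$ from $(\nu-\mu)^+/m$. The second branch has total probability $m$ and always misses, and $z$ has law $\min(\mu,\nu)+(\nu-\mu)^+=\nu$. So $z$ is a guess with $p=\mathbb E\,m=L_{\mathbf P}$. ∎

## B Details on the Constant and the Hypotheses

In each example, $\mathcal M$ is ergodic, its rewards lie in $[-\frac12,\frac12]$, and all states share one label. The three assumptions listed by DNP therefore hold. Let $\gamma,q\in(0,1)$.

### B.1 The Factor of Two

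We adapt the tightness example of Lobel and Parr (2024). Let $\mathcal M$ have one state $s$, one action $a$, and reward $\frac12$. The latent states are $u=\phi(s)$ and $v$, with rewards $\frac12$ and $-\frac12$. State $u$ moves to $v$ with probability $q$ and otherwise stays, while $v$ is absorbing. Then $R^\star=\frac12$, $K_{\mathcal R}=1$, and $K_{\mathbf P}=1-q$. Every sample gives $\hat L_{\mathcal R}=0$ and $\hat L_{\mathbf P}=q$.

By (1), the span $\sigma=\overline V(u)-\overline V(v)$ satisfies $\sigma=1+\gamma(1-q)\sigma$, and $Q(s,a)-\overline V(v)=1/(1-\gamma)$. Hence

$$\sigma=\frac1{1-\gamma+\gamma q},\qquad G=\frac1{1-\gamma}-\sigma=\frac{\gamma\sigma q}{1-\gamma}.$$

So if $K<\sigma$ and $\varepsilon$ is small enough, (5) fails with probability one for every $T$.

For $\gamma=q=\frac12$, the printed constant is $K_{\overline V}=\min(1,\frac43)=1$, and the printed inequality reads $\frac23\le\frac12+\varepsilon$. This is false for $\varepsilon<\frac16$. Moreover, $\sigma\to2R^\star/(1-\gamma)$ as $q\to0$, so no factor below $2$ suffices.

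### B.2 Independent Samples

DNP treat the sampled transitions as independent draws from the stationary distribution. They cannot be replaced by consecutive steps of one run, even a stationary one.

Let $\mathcal M$ have one action and two states with rewards $0$ and $\frac12$, and let it switch state with probability $q$. Let $\overline{\mathcal M}$ have one state with reward $0$. Then $K_{\overline V}=\sigma=0$ and $G=1/(4(1-\gamma))>\frac14$. With probability $(1-q)^{T-1}/2$, the first $T$ states of a stationary run all have reward $0$, and both estimators vanish. For $\varepsilon=\delta=\frac14$, any fixed $T$, and small $q$, inequality (5) thus fails with probability greater than $\delta$.

### B.3 Bounded Reward Errors

Scaling the rewards of $\mathcal M$ alone does not replace Assumption 3.2. Let both models have one state and two actions, and let $\bar\pi$ play the second action with probability $q$. Let the true rewards be $0$, and let the latent rewards of the two actions be $0$ and $1/q$. With $K_{\mathcal R}=0$, we have $K_{\overline V}=\sigma=0$, whereas $G=1/(1-\gamma)>\varepsilon$. Both estimators vanish with probability $(1-q)^T$. For any fixed $T$, inequality (5) therefore fails with probability tending to one as $q\to0$.
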